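\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\allowdisplaybreaks

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\Kd}{K^{\downarrow}}
\def\bull{\vrule height 1.1ex width 1.1ex depth -.0ex }
\newenvironment{pf}{\par\noindent{\em Proof:}\par}{\hfill\bull\par\medskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{\LARGE \bf Attaining the Small Language of a Discrete Event System Can Take Triply Exponentially Many Attackers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under cyber attacks, a supervised discrete event system generates one language for each attacker, and its small language is the intersection of these languages. Wang, Shu, and Lin characterized small languages by CA-S-controllability and CA-S-observability. We ask whether their result can be strengthened so that one worst attacker, or a few attackers, attain the small language. An attacker here is a deterministic strategy that sees every past event of the plant. We construct $n$-state plants for which finitely many attackers suffice, but at least $2^{2^{2^{n-O(\log n)}}}$ are needed, whichever supervisor achieves the specification. The plants have eight events, all controllable and observable, and the only attack replaces one event by one of two others. The bound is optimal up to $O(\log n)$ in the top exponent, also for general regular attack languages if their automata are counted in $n$. For CA-S-controllable and CA-S-observable specifications, deciding whether one attacker suffices is EXPTIME-complete, and deciding whether finitely many suffice is 2EXPTIME-complete. Finally, given five secure events, every fixed event-for-event replacement attack either always has a worst attacker or exhibits all these lower bounds.
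\end{abstract}

\section{Introduction}

When a supervisor is connected to its plant by a network, an intruder may falsify the observations and the commands that travel between them. The supervised system then has no single behavior, since each attacker produces a language of its own. Supervisors for such discrete event systems (DES) are therefore designed against bounds that hold for all attackers at once.

Several frameworks of this kind are available. In \cite{su}, supervisors are synthesized against bounded alterations of sensor readings. In \cite{wakaiki}, a specification is enforced against an unknown member of a given family of attacks. In \cite{zheng}, the ALTER model is developed, in which the observation of a transition can be replaced by any string of an attack language. Safety is expressed there by an upper bound on the generated languages, called the large language. An algorithm for the associated observability condition is given in \cite{zheng26}.

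The lower bound, called the small language, is studied by Wang, Shu, and Lin \cite{wsl}. They prove that a language is the small language of some supervisor exactly when it is CA-S-controllable and CA-S-observable. They also prove that a required language without attackable controllable events has an infimal superlanguage with these two properties. Subsequently, \cite{lin26} characterized the case in which a supervisor makes the small and the large language coincide, so that every attacker produces the same language.

Outside that case, the small language need not be a language that the system ever generates. Each string outside it is prevented by some attack, but the attack may have to be chosen with knowledge of the whole string, whereas an attacker acts on line. One would like to improve the theorem of \cite{wsl} by supplying, along with the supervisor, a worst attacker or a short list of attackers whose languages intersect exactly in the specification. Such a list would be a complete set of test scenarios: a task would be possible under every attack if and only if it were possible under those on the list. We call the length of a shortest list the {\em attack number}. To our knowledge, it has not been studied before.

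This paper determines how far such an improvement can go. Write $\exp_3(x)=2^{2^{2^x}}$. First, we construct $n$-state plants whose attack number is finite but at least $\exp_3(n-O(\log n))$, using one attackable event with two possible replacements. Second, we prove that a finite attack number never exceeds $\exp_3(n+2\log n+O(1))$, where $n$ counts the states of the plant and of the automata for the attack languages. Third, for CA-S-controllable and CA-S-observable specifications, we show that it is EXPTIME-complete to decide whether the attack number is one, and 2EXPTIME-complete to decide whether it is finite. Fourth, we identify the fixed event-for-event replacement attacks for which, in the presence of five secure events, these lower bounds hold. For comparison, without attacks the infimal observable superlanguage has only singly exponential state complexity \cite{masopust}.

The closest earlier results come from automata theory. In the population games of Bertrand {\em et al.} \cite{bertrand} and the explorable automata of Hazard, Idir, and Kuperberg \cite{hik}, finitely many tokens resolve the nondeterminism of an automaton on line. There the number of tokens needed can be doubly exponential, and its finiteness is EXPTIME-complete. We borrow from \cite{bertrand} the counting and splitting gadgets, the outline of the hardness reduction, and the technique of dividing tokens evenly. The main new step is to show that the state estimate of an $n$-state plant can be forced to act as a memory of $n-O(\log n)$ bits, which raises both bounds by one exponential.

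Section II recalls the model. Section III defines the attack number and states the problem. Section IV shows how state estimates simulate machines. Section V proves the lower and upper bounds. Section VI treats complexity and fixed attacks, and Section VII concludes the paper.

\section{Discrete Event Systems under Cyber Attacks}

We use the model of \cite{zheng,wsl}. Logarithms are to base two.

\subsection{Plant and Attacks}

The plant is a deterministic finite automaton $G=(Q,\Sigma,\delta,q_0)$ with a partial transition function, and it generates the language $L(G)$. The controllable, uncontrollable, and observable events form the sets $\Sigma_c$, $\Sigma_{uc}$, and $\Sigma_o$. The natural projection onto $\Sigma_o^*$ is $P$.

Each transition $tr=(q,\sigma,q')$ whose event belongs to $\Sigma_o^a\subseteq\Sigma_o$ has a nonempty regular attack language $A_{tr}\subseteq\Sigma_o^*$. Put $\Lambda(q,\sigma)=A_{tr}$ for these transitions and $\Lambda(q,\sigma)=\{P(\sigma)\}$ for the others. We call the strings in $\Lambda(q,\sigma)$ {\em reports}. The possible observations of a string are given by
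$$
\Phi(\varepsilon)=\{\varepsilon\},\qquad
\Phi(s\sigma)=\Phi(s)\,\Lambda(\delta(q_0,s),\sigma).
$$

A supervisor is a map $\cS:\Phi(L(G))\to2^\Sigma$ with $\Sigma_{uc}\subseteq\cS(t)$ for all $t$. Events of $\Sigma_c^a\subseteq\Sigma_c$ can be added to or removed from a command $\gamma$. The plant thus receives a member of
$$
\Delta(\gamma)=\{\gamma'\subseteq\Sigma:\gamma'-\Sigma_c^a=\gamma-\Sigma_c^a\}.
$$

\subsection{Small Language}

The small language $L_r(\cS^a/G)$, abbreviated $L_r(\cS)$, contains $\varepsilon$ and satisfies
\begin{equation}\label{small}
\begin{split}
s\sigma\in L_r(\cS)\Leftrightarrow{}& s\in L_r(\cS)\wedge s\sigma\in L(G)\wedge\sigma\notin\Sigma_c^a\\
&\wedge(\forall t\in\Phi(s))\ \sigma\in\cS(t).
\end{split}
\end{equation}

A nonempty prefix-closed language $K\subseteq L(G)$ is {\em CA-S-controllable} if $K\Sigma_{uc}\cap L(G)\subseteq K$ and $K\subseteq(\Sigma-\Sigma_c^a)^*$. It is {\em CA-S-observable} if, whenever $s\in K$ and $s\sigma\in L(G)$,
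$$
\big((\forall t\in\Phi(s))(\exists s')\ s'\sigma\in K\wedge t\in\Phi(s')\big)\Rightarrow s\sigma\in K.
$$

As in \cite{wsl}, the required language is $K=L(H)$, where $H=(Q_H,\Sigma,\delta_H,q_0)$ is the sub-automaton of $G$ induced by a set $Q_H\subseteq Q$, and we assume $K\subseteq(\Sigma-\Sigma_c^a)^*$. Its infimal closed CA-S-controllable and CA-S-observable superlanguage is denoted by $\Kd$. Thus $\Kd=K$ exactly when $K$ has both properties. The state estimate and the supervisor based on it are
\begin{align*}
SE(t)&=\{\delta_H(q_0,s):s\in K,\ t\in\Phi(s)\},\\
\cS_p(t)&=\Sigma_{uc}\cup\{\sigma:(\exists q\in SE(t))\ \delta_H(q,\sigma)\text{ is defined}\}.
\end{align*}

An {\em instance} consists of $G$, $H$, the event sets, and the attack languages. An attack language whose strings have length at most one is given as a list. Every other $A_{tr}$ is given by its own automaton. The {\em size} $n$ of the instance is the total number of states of $G$ and these automata. Substituting the reports for the transitions of $H$ and determinizing gives a complete observer $(X,\Sigma_o,\xi,x_0)$ with $|X|\le2^n$. Its state $x=\xi(x_0,t)$ determines $SE(t)$ \cite{zheng}, so we also write $\cS_p(x)$ for $\cS_p(t)$.

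\section{Problem Statement}

We begin by making explicit the individual languages of which $L_r(\cS)$ is the lower bound.

\begin{definition}
An {\em attacker} is a pair of maps $\cA=(o,\chi)$ such that $o(\varepsilon)=\varepsilon$ and, for strings of $L(G)$ and $\gamma\subseteq\Sigma$,
$$
o(s\sigma)\in o(s)\,\Lambda(\delta(q_0,s),\sigma),\qquad \chi(s,\gamma)\in\Delta(\gamma).
$$
The language $L(\cS,\cA)$ contains $\varepsilon$. It contains $s\sigma$ if and only if $s\in L(\cS,\cA)$, $s\sigma\in L(G)$, and $\sigma\in\chi(s,\cS(o(s)))$. The attacker {\em blocks} the strings of $L(G)-L(\cS,\cA)$.
\end{definition}

An attacker thus sees all events, has unbounded memory, and may be tailored to the supervisor. It only lacks knowledge of the future. We call it {\em normal} if $\chi(s,\gamma)=\gamma-\Sigma_c^a$ for all $s$ and $\gamma$.

\begin{definition}
The {\em attack number} $\kappa(K)$ is the least $k\ge1$ for which there are a supervisor $\cS$ and attackers $\cA_1,\dots,\cA_k$ with
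\begin{equation}\label{kappa}
L_r(\cS)=\Kd=\bigcap_{i=1}^kL(\cS,\cA_i).
\end{equation}
If there is no such $k$, then $\kappa(K)=\infty$.
\end{definition}

The next lemma fixes the supervisor. Part (b) is essentially contained in \cite{wsl}.

\begin{lemma}\label{basic}
(a) $L_r(\cS)=\bigcap_{\cA}L(\cS,\cA)$, and it suffices to intersect over normal attackers.
(b) $K\subseteq L_r(\cS)$ if and only if $\cS_p(t)\subseteq\cS(t)$ for all $t$. Moreover, $L_r(\cS_p)=\Kd$.
(c) In (\ref{kappa}), we may take $\cS=\cS_p$ and all attackers normal.
\end{lemma}
\begin{pf}
(a) Induction with (\ref{small}) gives $L_r(\cS)\subseteq L(\cS,\cA)$. Given a string of $L(G)-L_r(\cS)$, let $s\sigma$ be its shortest prefix outside $L_r(\cS)$. Then $\sigma\notin\cS(t)-\Sigma_c^a$ for some $t\in\Phi(s)$. A normal attacker that produces $t$ along $s$ blocks the string.

(b) By (\ref{small}), $K\subseteq L_r(\cS)$ means that $\sigma\in\cS(t)$ whenever $s\sigma\in K$ and $t\in\Phi(s)$. This is the first assertion. Equation (\ref{small}) also shows that $L_r(\cS_p)$ is CA-S-controllable and CA-S-observable. Let $K'\supseteq K$ be another closed language with these properties, and let $s\in K'$ and $s\sigma\in L_r(\cS_p)$. If $\sigma\in\Sigma_{uc}$, then $s\sigma\in K'$ by CA-S-controllability. Otherwise, each $t\in\Phi(s)$ lies in some $\Phi(s')$ with $s'\sigma\in K$, so $s\sigma\in K'$ by CA-S-observability. By induction, $L_r(\cS_p)\subseteq K'$.

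(c) Let $\cA_i'$ be the normal attacker with the same map $o$ as $\cA_i$. By (a) and (b), $\Kd\subseteq L(\cS_p,\cA_i')\subseteq L(\cS,\cA_i)$.
\end{pf}

If every attack language is a singleton, there is only one normal attacker, and $\kappa(K)=1$. Our lower bounds use the smallest departure from this case.

\begin{definition}
An instance is {\em basic} if
$$
\Sigma=\Sigma_c=\Sigma_o=\{\alpha,0,1,\beta_0,\beta_1,\lambda,\rho,\eta\},
$$
$\Sigma_c^a=\emptyset$, $\Sigma_o^a=\{\alpha\}$, and every $\alpha$-transition has the attack language $\{0,1\}$.
\end{definition}

\begin{example}\rm
Consider the basic instance with initial state $g$ and, for $i=0,1$, the transitions
$$
g\xrightarrow{\alpha}g'\xrightarrow{\beta_i}g,\qquad
g\xrightarrow{i}d_i\xrightarrow{\beta_i}z,\qquad
g\xrightarrow{\eta}q_f.
$$
State $z$ has self-loops on $0,1,\beta_0,\beta_1,\eta$, and $Q_H=Q-\{q_f\}$. The strings of $L(G)-K$ are $\alpha\beta_{i_1}\cdots\alpha\beta_{i_r}\eta$. After the observation $j_1\beta_{i_1}\cdots j_r\beta_{i_r}$, the supervisor $\cS_p$ enables $\eta$ exactly when $z$ is in the estimate, that is, when $j_l=i_l$ for some $l$.

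Each of these strings can therefore be blocked, and $\Kd=K$. However, an attacker must choose $j_l$ before it sees $i_l$. For each $r$, it blocks only one of the $2^r$ strings. Hence $\kappa(K)=\infty$.
\end{example}

The conditions of \cite{wsl} thus do not make the attack number finite. This leads to the following problem.

\textbf{Attack Number Problem:} Decide whether the attack number of a given instance is one, and whether it is finite. Determine how large a finite attack number can be for instances of size $n$.

\section{Simulating Machines by State Estimates}

All our lower bounds are obtained by programming the following device.

A {\em reader} $M$ is a nondeterministic Turing machine with two tapes. The {\em long tape} has $m\ge2$ binary cells, initially zero. The {\em short tape} initially holds a word $w$ and has $|w|$ cells. The heads can sense the ends of their tapes. The control has working states, ready states, and two halting states $\top$ and $\bot$. In a working state, at least one move is always available. In a ready state, $M$ waits for an input bit, which determines the next control state. We consider only pairs $(m,w)$ for which no computation stays in working states forever.

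A {\em strategy} selects each move as a function of the computation so far, including the bits already read. On an input $u\in\{0,1\}^*$, the reader runs until it halts, or until it has read $u$ and is ready again. The strategy {\em survives} $u$ if this run does not end in $\bot$. We call $(M,m,w)$ {\em total} if every input is survived by some strategy. Let $\cov(M,m,w)$ be the least number of strategies such that every input is survived by one of them, or $\infty$ if no finite family has this property.

\begin{lemma}\label{sim}
Fix a reader $M$. For every total $(M,m,w)$, a basic instance with $m+O(|w|+\log m)$ states can be constructed in time polynomial in $m+|w|$, such that
$$
\Kd=K\quad\text{and}\quad\kappa(K)=\cov(M,m,w).
$$
\end{lemma}

The attacker will write a computation, and the state estimate will detect errors in it, as in the classical hardness proofs for universality \cite{ms}. Recording a bit reliably takes two plant states, which would halve the top exponent of our bound. With one state per bit, errors are detected in one direction only. We exclude the other direction by counting ones, as in a Berger code \cite{berger}.

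\begin{pf}
{\em Step 1: Queue programs.} A queue program has a finite set $C$ of control states and two queues of fixed length. The long queue holds $m$ bits, initially zero. The short queue holds $h$ symbols of a finite alphabet $Z$. The program receives {\em signals} from $\Sigma_b=\{\beta_0,\beta_1,\lambda,\rho\}$ and executes one instruction for each signal.

An instruction names a signal, a source state, a target state, and possibly an operation $(a,a')$ on one queue. The operation removes the oldest symbol, {\em claims} that it is $a$, and appends $a'$. An instruction for $\rho$ always operates on the long queue. One for $\lambda$ may operate on the short queue, and one for $\beta_i$ has no operation. An execution {\em fails} as soon as it uses an instruction that
\begin{enumerate}
\item names the wrong signal or the wrong source state,
\item makes a false claim about the short queue, or
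\item claims $0$ for a bit of the long queue that is $1$.
\end{enumerate}
Claiming $1$ on the long queue never causes failure. A {\em policy} selects each instruction as a function of the signals received so far, including the current one.

{\em Step 2: A program for $M$.} The control state of $M$ is kept in the control of the program. The short queue serves as a circular work tape. In the usual way, a finite control simulates one Turing machine step on it by a bounded number of rotations. It stores the short tape of $M$, the head positions, the number $m$ in binary, and a constant number of counters with values at most $m$. Hence $h=O(|w|+\log m)$, while $C$, $Z$, and the instructions depend only on $M$.

One move of $M$ is simulated by a {\em pass} of $m$ operations on the long queue. Each claimed bit is appended again, except at the scanned cell. There the program selects a move of $M$ for the claimed bit and appends the bit that this move writes. If $M$ is ready, the pass only copies the claimed bits. Before and after each operation, the program does its bookkeeping on signals $\lambda$. It then {\em waits} for $\rho$, ignoring further signals $\lambda$.

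At the end of a pass, the program compares the number of ones claimed with the number of ones appended in the previous pass, which is zero for the first pass. If they differ, it enters a state $\bot$ that has no instruction. If they agree, the selected move takes effect. In an execution that has not failed, every $1$ has been claimed as $1$. Agreement therefore implies that all claims of the pass were true.

If $M$ is ready and the program is waiting at the start of a pass, the signal $\beta_i$ gives $M$ the input bit $i$. When $M$ enters $\top$ or $\bot$, so does the program. Any other occurrence of $\beta_i$, and any $\rho$ during bookkeeping, is {\em untimely}. From every state other than $\bot$, an untimely signal leads to $\top$, and the program stays in $\top$ on all signals. In these last two cases, the instruction for $\rho$ uses the operation $(1,0)$, which cannot fail.

Let $T\ge1$ bound both the length of any period of bookkeeping and the number of consecutive working moves of $M$. Put $W=((\lambda^T\rho)^m\lambda^T)^T$. For an input $u=u_1\cdots u_l$, put
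$$
\hat u=W\beta_{u_1}W\cdots\beta_{u_l}W\lambda .
$$
The program has the following two properties.

(P1) {\em For every strategy, there is a policy that does not fail on any signal string whose sequence of input bits the strategy survives.} The policy claims truthfully and follows the strategy. Until an untimely signal takes it to $\top$, it simulates a prefix of a run that avoids $\bot$.

(P2) {\em For every policy, there is a strategy that survives every $u$ such that the policy does not fail on $\hat u$.} After reading $u_1\cdots u_j$, the strategy copies the moves that the policy selects during the last factor $W$ of $W\beta_{u_1}\cdots\beta_{u_j}W$. It does so as long as these moves form a true computation, and it acts arbitrarily afterwards. Suppose that the policy does not fail on $\hat u$. Then the program never enters $\bot$, since a further signal would follow. No signal is untimely, and every completed pass is truthful. The strategy therefore survives $u$.

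{\em Step 3: The plant.} Fix $r\ge1$ and a map from $\{0,1\}^r$ onto the set of instructions. The automaton $H$ has a state $g$ and the following {\em recorders}:
\begin{itemize}
\item a state $z$ and the states $c\in C$;
\item states $[a,j]$ for $a\in Z$ and $1\le j\le h$;
\item states $\langle j\rangle$ for $1\le j\le m$.
\end{itemize}
Every recorder has self-loops on $0$ and $1$. State $z$ also has self-loops on $\Sigma_b$ and on $\eta$. For $j<m$, state $\langle j\rangle$ has self-loops on $\beta_0,\beta_1,\lambda$ and a $\rho$-transition to $\langle j+1\rangle$.

For each $b\in\Sigma_b$, add a path labeled $b\alpha^r$ from $g$ to $g$. For each $b\in\Sigma_b$ and $y\in\{0,1\}^r$, let $\iota$ be the instruction coded by $y$, and add the following paths labeled $by$, written $\leadsto$.
\begin{enumerate}
\item For $c\in C$, add $c\leadsto c'$ if $\iota$ has signal $b$, source $c$, and target $c'$. If its signal or source is different, add $c\leadsto z$.
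\item If $\iota$ performs $(a,a')$ on the short queue, add $g\leadsto[a',1]$, add $[e,j]\leadsto[e,j+1]$ for all $e\in Z$ and $j<h$, and add $[e,h]\leadsto z$ for $e\ne a$. If $\iota$ does not operate on this queue, add $[e,j]\leadsto[e,j]$ for all $e$ and $j$.
\item If $\iota$ performs $(a,a')$ on the long queue, add $g\leadsto\langle1\rangle$ when $a'=1$, and add $\langle m\rangle\leadsto z$ when $a=0$. If $\iota$ does not operate on this queue, add $\langle m\rangle\leadsto\langle m\rangle$.
\end{enumerate}
The interior states of these paths are new, and paths from the same state share their common prefixes. Thus $H$ is deterministic. Paths start at only $O(h)$ states, so they contribute $O(h)$ interior states.

Let $p_1,\dots,p_{h+1}$ list the initial control state and the $h$ recorders $[a,j]$ for which the $j$th newest symbol of the initial short queue is $a$. Add a path $q_0,q_1,\dots,q_{h+1}=g$ labeled $\alpha^{h+1}$, and transitions from $q_{i-1}$ to $p_i$ on both $0$ and $1$. Finally, $G$ is obtained from $H$ by adding an $\eta$-transition from $g$ to a new state $q_f$. It has $m+O(h)$ states.

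{\em Step 4: The estimates.} For a signal string $v=b_1\cdots b_l$, put
$$
s_v=\alpha^{h+1}b_1\alpha^r\cdots b_l\alpha^r.
$$
These are the only strings that lead to $g$, so $L(G)-K=\{s_v\eta:v\in\Sigma_b^*\}$. An observation of $s_v$ has the form $t=y_0b_1y_1\cdots b_ly_l$, and $y_1,\dots,y_l$ code an execution on $v$.

We claim that $z\in SE(t)$ if this execution fails, and that otherwise $SE(t)$ consists exactly of
\begin{itemize}
\item $g$ and the current control state;
\item the $[a,j]$ for which the $j$th newest symbol of the short queue is $a$;
\item the $\langle j\rangle$ for which the $j$th newest bit of the long queue is $1$.
\end{itemize}
For $l=0$, the estimate is $\{g,p_1,\dots,p_{h+1}\}$, as claimed. A further block $by$ is explained from $g$ by $b\alpha^r$ or by $by$, and from a recorder only by $by$. The three kinds of failure are exactly the three ways of reaching $z$ in Step 3, and $z$ then remains in the estimate. If there is no failure, the transitions of Step 3 update the control state, shift the queue concerned, drop its oldest symbol, and record the new one. The claim follows by induction.

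Since $z$ is the only state of $H$ with an $\eta$-transition, an attacker blocks $s_v\eta$ under $\cS_p$ exactly when its execution on $v$ does not fail. The reports of an attacker along the strings $s_v$ define a policy, and every policy arises in this way. By totality, (P1), and Lemma~\ref{basic}, we get $\Kd=L_r(\cS_p)=K$. Property (P1) gives $\kappa(K)\le\cov(M,m,w)$. Property (P2) and Lemma~\ref{basic}(c) give the reverse inequality.
\end{pf}

\section{Bounds on the Attack Number}

\subsection{Lower Bound}

We apply Lemma~\ref{sim} to a version of the counting and splitting construction of \cite{bertrand} in which the counter has $2^m$ bits, addressed by the long tape.

\begin{theorem}\label{lower}
For all sufficiently large $n$, there is a basic instance with at most $n$ states in which $K$ is CA-S-controllable and CA-S-observable, and
$$
\exp_3(n-O(\log n))\le\kappa(K)<\infty .
$$
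\end{theorem}
\begin{pf}
The reader $M$ does not use its short tape. It parses the input into {\em stops}, coded by the bit $0$, and {\em rounds}. A round consists of the bit $1$, an $m$-bit number $y$, and a bit $d$. The reader counts the bits of $y$ by moving its head along the long tape. At the start, it chooses one of two roles.

A {\em counter} writes an address $x\in\{0,\dots,2^m-1\}$ on the long tape and keeps a bit $v_x$, initially $0$, in its control. In each round, it compares $y$ with $x$ while reading $y$, and then acts as follows.
\begin{itemize}
\item If $x<y$, it halts in $\top$ when $v_x=0$, and otherwise sets $v_x=0$.
\item If $x=y$, it halts in $\top$ when $v_x=1$, and otherwise sets $v_x=1$.
\item If $x>y$, it does nothing.
\end{itemize}
On a stop, it halts in $\bot$.

A {\em guesser} chooses a bit in each round before it reads $d$, and halts in $\bot$ if the two differ. On a stop, it halts in $\top$.

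Let $J=2^{2^m}-1$. We show that
\begin{equation}\label{covbound}
2^J\le\cov(M,m,w)\le2^J+2^m.
\end{equation}

For the upper bound, take one counter for each address and one guesser for each sequence of first $J$ guesses. Suppose that an input has at most $J$ complete rounds before it ends or reaches a stop. Then one of the guessers survives it. Otherwise, the input begins with $J+1$ complete rounds. A round in which no counter halts increases $\sum_xv_x2^x$ by one, and this sum cannot exceed $J$. Hence some counter halts in $\top$. In particular, $(M,m,w)$ is total.

For the lower bound, let $y_i$ be the position of the lowest zero bit of $i-1$, for $1\le i\le J$. Consider the $2^J$ inputs that consist of rounds $(y_1,d_1),\dots,(y_J,d_J)$ and a stop. On each of them, a counter with address $x$ holds bit $x$ of $i$ after round $i$. It never reaches $\top$, and it halts in $\bot$ at the stop. Now take two of these inputs and the first round in which they differ. A guesser makes the same guess for both in that round, so it survives at most one of them. Thus no strategy survives two of the $2^J$ inputs, which proves (\ref{covbound}).

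Lemma~\ref{sim} gives an instance with $m+O(\log m)$ states and $\exp_3(m-1)\le2^J\le\kappa(K)<\infty$. It remains to choose $m=n-O(\log n)$.
\end{pf}

\subsection{Upper Bound}

Let $\cB$ be a nondeterministic finite automaton with one initial state and with at least one transition for each state and letter. In the {\em $k$-token game} of \cite{hik}, a player starts with $k$ tokens on the initial state. An opponent supplies letters one at a time. After each letter, the player moves every token along a transition with that letter. The player wins if, whenever the word supplied so far is accepted by $\cB$, some token is on an accepting state.

\begin{lemma}\label{game}
For an instance of size $n$, such an automaton $\cB$ with at most $n2^n+1$ states can be constructed in exponential time, so that $\kappa(K)\le k$ if and only if the player wins the $k$-token game on $\cB$.
\end{lemma}
\begin{pf}
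The states are the pairs in $Q\times X$ and an absorbing state $\top$, which is the only accepting state. The initial state is $(q_0,x_0)$. If $\delta(q,\sigma)$ is defined and $\sigma\in\cS_p(x)-\Sigma_c^a$, the $\sigma$-successors of $(q,x)$ are the pairs $(\delta(q,\sigma),\xi(x,t))$ with $t\in\Lambda(q,\sigma)$. They are found by a reachability test in the product of the observer with an automaton for $\Lambda(q,\sigma)$. In all other cases, the only successor is $\top$.

A normal attacker $\cA$ moves one token on line, and this token is on $\top$ after $s$ exactly when $s\notin L(\cS_p,\cA)$. Conversely, every on-line rule for moving one token comes from a normal attacker, and every run follows some such rule. By Lemma~\ref{basic}, $\cB$ accepts $\Sigma^*-\Kd$. Under a fixed strategy for $k$ tokens, the path of each token depends only on the letters supplied so far. Such a strategy therefore amounts to $k$ normal attackers, and it wins exactly when they satisfy (\ref{kappa}) with $\cS=\cS_p$.
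\end{pf}

For population games with $N$ states, \cite[Theorem 5]{bertrand} bounds the number of tokens needed by $2^{2^{O(N^4)}}$. A bound of this form would leave $4n$ in our top exponent, so we need a finer estimate. The last step of its proof is the argument of \cite[Lemma 9]{bertrand}.

\begin{lemma}\label{cutoff}
Let $\cB$ have $N$ states, and put $D=(2N+1)^{N-1}2^N(N!)^2$. If the player wins with some finite number of tokens, then the player wins with $(2N)^{D+1}$ tokens.
\end{lemma}
\begin{pf}
Suppose that $k$ tokens win. A configuration is a pair $(R,\nu)$, where $R$ is the set of states reachable on the word so far and $\nu$ describes the placement of the $k$ tokens. Write $\nu(U)$ for the number of tokens on a set $U$. A configuration is {\em winning} if the player can win from it.

{\em Step 1: Positions.} A {\em splitting} of a nonempty set $Y$ is a list $U_1,\dots,U_l$ of the following kind. Start with the partition $\cP_0=\{Y\}$. Each $U_j$ is a nonempty proper subset of a block $C$ of $\cP_{j-1}$, and $\cP_j$ is obtained by replacing $C$ with $U_j$ and $C-U_j$. The splitting is {\em complete} if $l=|Y|-1$.

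A {\em position} $p$ consists of sets $R$ and $Y$ and a complete splitting of $Y$, such that some winning configuration $(R,\nu)$ occupies exactly the states of $Y$. Read backwards, a complete splitting merges an ordered pair of blocks at each step. A set of size $i$ therefore has $i!\,(i-1)!$ complete splittings, and the number of positions is at most
$$
2^N\sum_{i=1}^N\binom Ni\,i!\,(i-1)!\le2^N(N!)^2.
$$
For each position $p$, fix a configuration $(R,\nu_p)$ as above that minimizes $(\nu(U_1),\nu(U_2),\dots)$ lexicographically. Put $\mu_j(p)=(\nu_p(U_1),\dots,\nu_p(U_j))$.

{\em Step 2: Updating a position.} We define a sequence of positions on line, starting with the one in which $R$ and $Y$ contain only the initial state. Given $p$ and a letter, fix a move from $(R,\nu_p)$ to a winning configuration $(R',\nu')$. Let $Y'$ be the set occupied by $\nu'$, and let $\Gamma\subseteq Y\times Y'$ be the set of edges that the tokens use. Every state of $Y$ has an outgoing edge, and every state of $Y'$ has an incoming edge.

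We say that $U\subseteq Y$ {\em leaks} if $\Gamma(U)\cap\Gamma(Y-U)\ne\emptyset$, and we put $U'=Y'-\Gamma(Y-U)$. All tokens on $U'$ come from $U$. If $U$ leaks, some token from $U$ lands outside $U'$. Hence
\begin{equation}\label{leak}
\nu'(U')\le\nu_p(U),\quad\text{strictly if $U$ leaks.}
\end{equation}

The next position has the sets $R'$ and $Y'$. If no $U_i$ leaks, its list begins with all the $U_i'$. Otherwise, let $U_j$ be the first set that leaks. The list then begins with $U_1',\dots,U_{j-1}'$, followed by $U_j'$ if $U_j'\ne\emptyset$. We say that these sets are {\em kept}. They form a splitting. Indeed, if $U_1,\dots,U_i$ do not leak, then $\Gamma$ maps the blocks of $\cP_i$ onto disjoint nonempty sets that cover $Y'$. Moreover, if $U_j$ splits the block $C$, then $U_j'=\Gamma(C)-\Gamma(C-U_j)$ is a proper subset of $\Gamma(C)$.

To complete the list, we use the history. Denote by $Y_\tau$ the set $Y$ at time $\tau$, and by $\Gamma_\tau$ the edges from $Y_{\tau-1}$ to $Y_\tau$. These form a layered graph, whose {\em vertices} are the pairs $(y,\tau)$ with $y\in Y_\tau$. An interval of times is {\em $j$-stable} if the list has at least $j$ sets throughout it, and none of $U_1,\dots,U_j$ leaks between two of its times. In such an interval, the edges match the blocks of $\cP_j$ at consecutive times bijectively. A vertex of the interval is {\em finished} once its current descendants form a whole block of $\cP_j$. It then remains finished for the rest of the interval.

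For each $j$ and each maximal $j$-stable interval, we maintain a set of {\em pending} vertices, initially empty. The missing sets of the list are chosen in increasing order. To choose $U_{j+1}$, proceed as follows.
\begin{enumerate}
\item Delete the finished vertices from the pending set.
\item If it is now empty, {\em refill} it with all current vertices that lie in nonsingleton blocks of $\cP_j$.
\item Select a pending vertex and a current descendant $v$ of it. Put $U_{j+1}=C-\{v\}$, where $C$ is the block of $\cP_j$ that contains $v$.
\end{enumerate}
The selected vertex is not finished, so $|C|\ge2$.

A {\em phase} is the interval from such a choice to the last time up to which the chosen set is kept. Each phase is $j$-stable. During it, the complement of $U_{j+1}$ in its block of $\cP_j$ is the set of descendants of $v$. If the phase ends before the maximal $j$-stable interval does, the reason is that $U_{j+1}'=\emptyset$. The selected vertex is then finished. Consequently, each refill gives rise to at most $N$ phases.

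{\em Step 3: Counting losses.} Fix a vertex $(y,\theta)$. For $\tau\le\theta$, let $V_\tau\subseteq Y_\tau$ be the set of its ancestors at time $\tau$, with $V_\theta=\{y\}$. Call a time $\tau\ge1$ {\em lossy} if $\Gamma_\tau(V_{\tau-1})\not\subseteq V_\tau$. For an interval $I\subseteq[0,\theta]$, let $\ell(I)$ be the number of lossy times in $I$, and let $d(I)$ be the number of distinct positions in $I$. We prove, by downward induction on $j\le N-1$, that every nonempty $j$-stable interval satisfies
\begin{equation}\label{loss}
\ell(I)\le(2N+1)^{N-1-j}\,d(I).
\end{equation}

Suppose that $V_\tau$ is a union of blocks of $\cP_j$ for some $\tau\in I$. The same then holds at all earlier times of $I$, and among the times of $I$ up to $\tau$ only the first can be lossy. Hence the times at which $V_\tau$ is not such a union form a final segment $I'$ of $I$, and
$$
\ell(I)\le1+\ell(I').
$$

{\em Base:} For $j=N-1$, all blocks are singletons, so $I'$ is empty.

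{\em Induction Step:} Let $j<N-1$. At each time of $I'$, some block is not a singleton, so the time belongs to a phase of $U_{j+1}$. Suppose that refills occur at times $\tau<\tau'$ of $I$. Then every vertex of time $\tau$ is finished at time $\tau'$. Thus $V_\tau$ is the union of those blocks whose descendants meet $V_{\tau'}$, and $\tau\notin I'$. It follows that $I'$ contains at most one refill and meets at most $2N$ phases.

Intersect one of these phases with $I'$, and cut the result at the steps where $U_{j+1}$ leaks. The pieces are $(j+1)$-stable. At each step, $\nu'$ is a candidate in the minimization for the next position. By (\ref{leak}), $\mu_{j+1}$ never increases lexicographically during the phase, and it strictly decreases at each cut. Different pieces therefore have no position in common, and their values of $d$ sum to at most $d(I)$. The induction hypothesis gives
$$
\ell(I)\le1+2N(2N+1)^{N-2-j}\,d(I),
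$$
which implies (\ref{loss}). Since $[0,\theta]$ is $0$-stable, it contains at most $D$ lossy times.

{\em Step 4: Moving the tokens.} Now play with $(2N)^{D+1}$ tokens. At time $\tau$, divide the tokens on each state as evenly as possible among its outgoing edges in $\Gamma_\tau$. We show by induction on $\theta$ that every $y\in Y_\theta$ holds at least $N$ tokens.

At earlier times, a state with $x\ge N$ tokens sends at least $\lfloor x/N\rfloor\ge x/(2N)$ of them along each edge. Every state of $V_{\tau-1}$ has an edge into $V_\tau$. Hence the number of tokens on $V_\tau$ decreases only at lossy times, and then by a factor of at most $2N$. Initially all tokens are on $V_0$, so at least $2N$ of them reach $y$.

The occupied set is therefore always $Y_\theta$. A winning configuration with the same set $R$ also occupies exactly $Y_\theta$. Thus $Y_\theta$ contains an accepting state whenever $R$ does, and the player wins.
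\end{pf}

\begin{theorem}\label{upper}
Every instance of size $n$ with $\kappa(K)<\infty$ satisfies
$$
\kappa(K)\le\exp_3(n+2\log n+O(1)).
$$
Consequently, the largest finite attack number $\kappa_{\max}(n)$ of an instance of size at most $n$ satisfies
$$
\log\log\log\kappa_{\max}(n)=n\pm O(\log n).
$$
\end{theorem}
\begin{pf}
Lemmas~\ref{game} and~\ref{cutoff} give $\kappa(K)\le2^{2^{O(N\log N)}}$ with $N\le n2^n+1$, and $N\log N=O(n^22^n)$. The second assertion follows with Theorem~\ref{lower}.
\end{pf}

The upper bound does not assume $\Kd=K$. It therefore also covers the infimal superlanguages of \cite[Section V]{wsl}.

\section{Complexity and Fixed Attacks}

\subsection{Deciding Whether the Small Language Is Attained}

We use two published results. Alternating polynomial space equals EXPTIME, and alternating exponential space equals 2EXPTIME \cite{cks}. Given a nondeterministic finite automaton, one can decide in exponential time whether the player wins the $k$-token game for some $k$ \cite{hik}.

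\begin{theorem}\label{complexity}
Consider instances in which $K$ is known to be CA-S-controllable and CA-S-observable.
(a) Deciding whether $\kappa(K)=1$ is EXPTIME-complete.
(b) Deciding whether $\kappa(K)<\infty$ is 2EXPTIME-complete.
Both lower bounds hold for basic instances, and the first holds even when $\kappa(K)\le2$ is known.
\end{theorem}
\begin{pf}
In both reductions, $\cT$ is an alternating one-tape machine for a complete problem of the class concerned. We may assume that all its computations halt, that its initial state is existential, and that each nonhalting configuration has two moves, numbered $0$ and $1$. The readers use only a short tape of polynomial length, which initially holds the padded input of $\cT$. We apply Lemma~\ref{sim} with $m=2$.

(a) Consider the game on $Q_H\times X$ in which the plant picks a transition of $H$ and the attacker picks its report. The attacker loses at $(q,x)$ if $\delta(q,\sigma)\in Q-Q_H$ for some $\sigma\in\cS_p(x)-\Sigma_c^a$. By Lemma~\ref{basic}, $\kappa(K)=1$ exactly when the attacker wins this safety game. The game can be solved in exponential time.

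For hardness, let $\cT$ use polynomial space. The reader first chooses between two options. In the first, it guesses the first input bit, and halts in $\top$ if it is right and in $\bot$ otherwise. In the second, it simulates $\cT$. It makes the existential choices itself and takes the universal choices from its input, and it halts in $\top$ on acceptance and in $\bot$ on rejection.

The two guessing strategies together survive all inputs, but neither does so alone. A simulating strategy that survives all inputs exists exactly when $\cT$ accepts. Hence $\cov=1$ if $\cT$ accepts, and $\cov=2$ otherwise.

(b) Membership follows from Lemma~\ref{game} and \cite{hik}. For hardness, let $\cT$ use the cells $0,\dots,2^p-1$, where $p$ is polynomial in the length of its input. The reader parses its input into commands of a fixed length, and every bit pattern denotes a command. The commands are {\em stop}, {\em restart}, and $\mathit{step}(y,q,a,i)$. The last announces that $\cT$ is in the nonhalting state $q$, scans the symbol $a$ in cell $y$, and takes move $i$. At the start, and after each restart that it survives, the reader chooses to be a cell or a head, initialized from the initial configuration of $\cT$.

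A {\em cell} chooses an address $x$ and stores the symbol at that address. It ignores steps with $y\ne x$. On a step with $y=x$, it halts in $\top$ if its symbol is not $a$, and otherwise stores the symbol written by the announced move. On stop, it halts in $\bot$.

A {\em head} stores a state and a head position of $\cT$. If the state is existential, it picks a move before reading the next command. On a step, it halts in $\top$ if $(q,y)$ is not the stored pair. Otherwise, it becomes {\em parked} if it has picked a move other than $i$. In the remaining case, it updates its pair by the announced move, with positions taken modulo $2^p$. A parked head ignores steps. Every head halts in $\top$ on stop. On restart, a head halts in $\bot$ exactly when it is not parked and stores a rejecting state.

This reader is total. For a given input, always choose to be a head, and first pick a move different from the one in the next command, if that command is a step. This strategy never reaches $\bot$.

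{\em Case 1: $\cT$ accepts.} For each address, take the strategy that always chooses that cell. Add a strategy that always chooses to be a head and picks winning existential moves in the computation announced since the last restart. Suppose that this head halts in $\bot$. Then no stop has occurred. If no cell has halted in $\top$, the steps since the previous restart, or since the start, form a true computation that follows the winning moves and rejects. This is impossible. Hence every input is survived by the head or by a cell, and $\cov\le2^p+1$.

{\em Case 2: $\cT$ rejects.} Given finitely many strategies, we construct an input that none survives. If none of the remaining strategies has chosen to be a head, issue stop. Otherwise, announce a true computation. At universal states, choose a move that leads to a nonaccepting configuration. At existential states, follow the pick of some head that is not parked. No strategy reaches $\top$, and the computation rejects with at least one head not parked. Now issue restart, which sends that head to $\bot$, and repeat. Each repetition removes a strategy, so $\cov=\infty$.
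\end{pf}

\subsection{Fixed Replacement Attacks}

The basic attack is not special. A {\em replacement attack} on an alphabet $\Sigma_0$ assigns to each $e\in\Sigma_0$ a nonempty set $A_e\subseteq\Sigma_0$, which is the attack language of every $e$-transition. Its instances have the events of $\Sigma_0$ and five further events $\beta_0,\beta_1,\lambda,\rho,\eta$, which are {\em secure}: they are neither attacked nor forged. All events are controllable and observable, and $\Sigma_c^a=\emptyset$.

For $t\in\Sigma_0$, let $E(t)=\{e:t\in A_e\}$ be the set of events that can explain $t$. A report $t\in A_e$ is {\em most informative} for $e$ if $E(t)\subseteq E(t')$ for all $t'\in A_e$.

\begin{theorem}\label{gap}
Fix a replacement attack. If every event has a most informative report, then $\kappa(K)=1$ in all its instances. Otherwise, Theorems~\ref{lower} and~\ref{complexity} hold with its instances in place of the basic ones.
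\end{theorem}
\begin{pf}
In the first case, let $\cA$ always give a most informative report. Then $SE(o(s))\subseteq SE(t)$ for all $t\in\Phi(s)$, so $L(\cS_p,\cA)=L_r(\cS_p)$ by (\ref{small}).

Otherwise, let $\alpha$ have no most informative report. Choose $t_0\in A_\alpha$ with $E(t_0)$ minimal under inclusion, and $t_1\in A_\alpha$ with $E(t_0)\not\subseteq E(t_1)$. By minimality, $E(t_1)\not\subseteq E(t_0)$. The sets
$$
\{\alpha\},\qquad E_0=E(t_0)-E(t_1),\qquad E_1=\Sigma_0-E(t_0)
$$
are nonempty and disjoint. In the plant of Lemma~\ref{sim}, replace each transition labeled $i\in\{0,1\}$ by parallel transitions labeled with all events of $E_i$. The plant remains deterministic, and its states and the set $L(G)-K$ do not change.

The report $t_i$ is explained exactly by the $\alpha$-transitions and the former $i$-transitions. It therefore acts on estimates as the report $i$ did. Any other report $t\in A_\alpha$ is also explained by the $\alpha$-transitions. If $E(t)\not\subseteq E(t_0)$, it is explained by the former $1$-transitions. Otherwise $E(t)=E(t_0)$, and it is explained by the former $0$-transitions. Replacing $t$ by $t_1$ or $t_0$, respectively, can thus only shrink the estimates.

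It therefore suffices to consider attackers that report $\alpha$ as $t_0$ or $t_1$. These block the same strings as the attackers of the basic instance. Hence Lemma~\ref{sim} holds for the given attack, and so do its consequences.
\end{pf}

\begin{example}\rm
Let $A_\alpha=\{\alpha,1\}$, $A_0=\{0,\alpha\}$, and $A_1=\{1\}$. The two reports of $\alpha$ have the incomparable sets $E(\alpha)=\{\alpha,0\}$ and $E(1)=\{\alpha,1\}$. The lower bounds therefore also hold for an attack in which the attacker is always free to report the truth.
\end{example}

\section{Conclusion}

We have measured the distance between the small language and the behaviors that individual attackers can produce. The results are as follows.
(1) The largest finite attack number at size $n$ is $\exp_3(n\pm O(\log n))$, and one attackable event with two reports suffices for the lower bound.
(2) For CA-S-controllable and CA-S-observable specifications, the existence of a worst attacker is EXPTIME-complete, and the existence of a finite complete family of attackers is 2EXPTIME-complete.
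(3) With five secure events, a fixed replacement attack either always has a worst attacker or exhibits all these lower bounds.

The upper bounds concern attackers that observe every event of the plant. We have not determined how large the attack number can be, or whether its finiteness is decidable, for attackers with partial observation.

\end{document}
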